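\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Analysis of NormalHedge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit NormalHedge, the parameter-free algorithm of Chaudhuri, Freund and Hsu for decision-theoretic online learning. Their main theorem bounds its regret to every quantile of the actions, at all times. The proof controls the scale parameter of the algorithm through a long series of Taylor estimates.

We give a proof of the same theorem in about a page, by averaging one elementary inequality over the actions. The proof improves the leading constant and the additive term. A few more lines show that the unmodified algorithm also has a regret bound that does not depend on the number of actions.
\end{abstract}

\section{Introduction}

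This paper concerns decision-theoretic online learning (DTOL), as formulated by Freund and Schapire~\cite{FS97}. A learner repeatedly distributes a unit of weight over $N$ actions and pays the weighted average of their losses. Its \emph{regret} to an action is the amount by which its total loss exceeds that of the action.

When $N$ is large, it is natural to compete with the best $\epsilon$-fraction of the actions. Chaudhuri, Freund and Hsu~\cite{CFH09} designed NormalHedge for this purpose. They showed that after $t$ rounds its regret to the top $\epsilon$-quantile is
\[
O\left(\sqrt{(1+\ln(1/\epsilon))\,(t+\ln^3 N)}\right),
\]
although the algorithm is told neither $t$ nor $\epsilon$. Their precise statement is Theorem~\ref{thm:main} below.

NormalHedge adjusts a scale parameter so that the average potential of the actions stays fixed. The difficulty in the analysis is to show that the scale grows slowly. In~\cite{CFH09}, its increment is bounded by a ratio of derivatives, evaluated at intermediate points that depend on the unknown new scale. Resolving this takes seven lemmas and a corollary. There is a crude estimate for the early rounds, a preliminary estimate for the later rounds, and a final estimate that uses the preliminary one and splits the actions into two classes.

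In this paper, we name a candidate for the new scale and check that it is large enough. At the candidate scale, the new potential of each action is at most its old potential times an explicit factor. Averaging this inequality finishes the argument. The same calculation covers early and late rounds and all actions. It needs only the Cauchy--Schwarz inequality, a quadratic lower bound on $\ln(1+w)$, and the fact that a random variable confined to a unit interval has variance at most $1/4$.

The resulting bound is stronger than the original: $\ln^3 N$ becomes $\ln N$, and the leading constant decreases. As a by-product, we show that the regret is at most
\[
2\sqrt{t\,\bigl(3/2+\ln(1/\epsilon)\bigr)}
\]
for every $N$, $t$ and $\epsilon$.

Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:example} uses a small example to explain a point about rounding quantiles, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:analysis} reduces the theorem to one lemma about the scale, which is proved in Section~\ref{sec:proofs}.

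\section{Algorithm}\label{sec:alg}

\subsection{Setting}

There are $N\ge2$ actions. In round $t=1,2,\ldots$, the learner selects a probability vector $(p_{1,t},\ldots,p_{N,t})$. It then sees losses $\ell_{1,t},\ldots,\ell_{N,t}$, all belonging to an interval of length $1$. The instantaneous and cumulative regrets to action $i$ are
\[
r_{i,t}=\sum_{j=1}^N p_{j,t}\ell_{j,t}-\ell_{i,t},
\qquad
R_{i,t}=\sum_{\tau=1}^t r_{i,\tau}.
\]
We use the following three facts about the losses:
\begin{equation}\label{eq:facts}
|r_{i,t}|\le1,\qquad
\sum_i p_{i,t}r_{i,t}=0,\qquad
\sum_i p_{i,t}r_{i,t}^2\le\frac14 .
\end{equation}
The last sum is the variance of the loss under the learner's weights. It is therefore at most the mean squared distance of the loss from the midpoint of the interval, which is at most $1/4$.

For $0<\epsilon\le1$, the \emph{regret to the top $\epsilon$-quantile} at time $t$ is the $k$-th largest of $R_{1,t},\ldots,R_{N,t}$, where $k=\lfloor\epsilon N\rfloor$ as in~\cite{CFH09}. If $\epsilon N<1$, we take $k=1$.

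\subsection{NormalHedge}

Let $[x]_+=\max\{x,0\}$. The average potential at time $t$ and scale $s>0$ is
\[
\Phi_t(s)=\frac1N\sum_{i=1}^N\exp\left(\frac{[R_{i,t}]_+^2}{s}\right).
\]
After round $t$, NormalHedge determines a scale $s_t>0$ and the next weights by
\begin{equation}\label{eq:alg}
\Phi_t(s_t)=e,
\qquad
p_{i,t+1}\ \propto\ [R_{i,t}]_+\exp\left(\frac{[R_{i,t}]_+^2}{s_t}\right).
\end{equation}
Our $s_t$ is $2c_t$ in the notation of~\cite{CFH09}.

If some regret is positive, then $\Phi_t$ decreases continuously and strictly from $\infty$ to $1$, so $s_t$ exists and is unique. If no regret is positive, as at time $0$, we set $s_t=0$ and use uniform weights; any weights would do. In both cases, for $S>0$,
\begin{equation}\label{eq:compare}
\Phi_t(S)\le e\quad\Longrightarrow\quad s_t\le S .
\end{equation}

\section{An Illustrative Example}\label{sec:example}

The analysis in~\cite{CFH09} bounds the squared quantile regret by $s_t(1+\ln(1/\epsilon))$. That step treats $\epsilon N$ as an integer, and it can fail when $\epsilon N$ is rounded down.

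Take two actions, with losses $0$ and $1$ in the first round. The regrets are $1/2$ and $-1/2$, so~\eqref{eq:alg} gives $\exp(1/(4s_1))=2e-1$. For $\epsilon=0.9$ we have $k=1$, and the squared quantile regret is
\[
\frac14=s_1\ln(2e-1)>1.48\,s_1,
\qquad\text{whereas}\qquad 1+\ln(1/\epsilon)<1.11 .
\]

Lemma~\ref{lem:regret} shows that rounding never costs more than a factor of $3/2$. We can afford this factor, because we bound the growth of $s_t$ by about $2$ per round, where~\cite{CFH09} obtains about $3$. Our proof thus gives their theorem as stated, for every $\epsilon$.

\section{Related work}\label{sec:related}

The closest simplification of~\cite{CFH09} is due to Luo and Schapire~\cite{LS14,LS15}. Their algorithms, NormalHedge.DT and AdaNormalHedge, replace the implicit scale by an explicit one and use finite differences of the potential as weights. They prove an inequality for one action and sum it over the actions, and we follow this plan. Their average potential is allowed to grow logarithmically, which puts a term $t\ln\ln t$ under the square root.

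Freund, Harvey, Portella, Qi and Wang~\cite{FHPQW26} keep an implicit scale, but modify the potential so that it solves the backward heat equation. Using local self-concordance, they bound the regret in terms of a cumulative second moment $V_T$. They also report a refinement of order $\sqrt{(V_T+\ln N)\ln(1/\epsilon)}$. We do not address second-order bounds here.

Quantile bounds that are free of $N$ are known for other algorithms. Chernov and Vovk~\cite{CV10} obtained $2\sqrt{t\ln(1/\epsilon)}+7\sqrt t$ by defensive forecasting, and Orabona and P\'al~\cite{OP16} obtained a bound of the same order by coin betting. The dependence on $N$ in the guarantee for NormalHedge is noted as a limitation in~\cite{CV10,LS14}. We know of no earlier bound like Theorem~\ref{thm:free} for the original algorithm, and of no proof of Theorem~\ref{thm:main} besides the one in~\cite{CFH09}.

Several of our ingredients are standard. The cancellation of the linear term under gradient weights is the Blackwell condition of~\cite{CBL03}. Bounding $\ln(1+w)$ below by a quadratic is the device behind the Prod algorithm~\cite{CBMS07}, and it is used for quantile bounds in~\cite{KvE15}. Inequalities that bound a new potential by $1+w$ times the old one are central to coin betting~\cite{OP16}. The variance bound in~\eqref{eq:facts} is Popoviciu's inequality. Lemma~\ref{lem:regret} is the counting argument of~\cite{CFH09}, adjusted for rounding. What we add is a choice of $w$ that suits the weights of NormalHedge and keeps the average potential from growing at all.

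\section{Analysis}\label{sec:analysis}

\subsection{Main results}

All statements below hold for every $N\ge2$, every loss sequence, every $t\ge0$ and every $0<\epsilon\le1$. The first is the main theorem of~\cite{CFH09}.

\begin{theorem}[Chaudhuri, Freund and Hsu]\label{thm:main}
For $0<\delta\le1/2$, the regret of NormalHedge to the top $\epsilon$-quantile is at most
\[
\sqrt{(1+\ln(1/\epsilon))\left(3(1+50\delta)t+\frac{16\ln^2N}{\delta}\left(\frac{10.2}{\delta^2}+\ln N\right)\right)} .
\]
The case $\epsilon=1/N$ bounds the regret to the best action.
\end{theorem}

We prove it in the following stronger form.

\begin{theorem}\label{thm:strong}
For $0<\delta<1$, the regret of NormalHedge to the top $\epsilon$-quantile is at most
\[
\sqrt{\left(\frac32+\ln(1/\epsilon)\right)\left(\frac{2t}{1-\delta}+\frac{4(1+\ln N)}{\delta^2}\right)} .
\]
If $\epsilon N$ is an integer, $3/2$ may be replaced by $1$.
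\end{theorem}

In particular, for fixed $N$ and $t\to\infty$, the regret to the best action is at most $\sqrt{(2+o(1))\,t\,(1+\ln N)}$. The corresponding constant in~\cite{CFH09} is $3$. With the constant $4$, the additive term can be dropped.

\begin{theorem}\label{thm:free}
The scale satisfies $s_t\le4t$. Consequently, the regret of NormalHedge to the top $\epsilon$-quantile is at most $2\sqrt{t\,(3/2+\ln(1/\epsilon))}$.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:strong} rest only on Lemmas~\ref{lem:regret} and~\ref{lem:scale} below. Theorem~\ref{thm:free} is a supplement, proved in Section~\ref{sec:free}.

\subsection{Regret bounds from the scale}

\begin{lemma}\label{lem:regret}
The regret to the top $\epsilon$-quantile at time $t$ is at most $\sqrt{s_t\,(3/2+\ln(1/\epsilon))}$. If $\epsilon N$ is an integer, $3/2$ may be replaced by $1$.
\end{lemma}

\begin{proof}
Let $R$ be the $k$-th largest regret, where $k=\max\{1,\lfloor\epsilon N\rfloor\}\ge\epsilon N/2$. We may assume $R>0$. The top $k$ actions have potential at least $e^{R^2/s_t}$, and the others have potential at least $1$. Hence $ke^{R^2/s_t}+N-k\le Ne$, and
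\[
e^{R^2/s_t}\ \le\ 1+(e-1)\frac Nk\ \le\ \frac{2e-1}{\epsilon}\ \le\ \frac{e^{3/2}}{\epsilon}.
\]
If $k=\epsilon N$, the second expression is at most $e/\epsilon$.
\end{proof}

\subsection{A bound on the scale and proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:scale}
For $0<\delta<1$ and every $t\ge0$,
\[
s_{t+1}\ \le\ \max\left\{s_t+\frac{2}{1-\delta},\ \frac{4(1+\ln N)}{\delta^2}\right\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:strong}]
Starting from $s_0=0$, Lemma~\ref{lem:scale} gives by induction
\[
s_t\le\frac{2t}{1-\delta}+\frac{4(1+\ln N)}{\delta^2}.
\]
Together with Lemma~\ref{lem:regret}, this proves Theorem~\ref{thm:strong}.

Now let $\delta\le1/2$, so that $1/(1-\delta)\le1+2\delta$. Since $\frac32+\ln(1/\epsilon)\le\frac32(1+\ln(1/\epsilon))$, the regret is at most
\[
\sqrt{(1+\ln(1/\epsilon))\left(3(1+2\delta)t+\frac{6(1+\ln N)}{\delta^2}\right)} .
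\]
For $N\ge2$ we have $1+\ln N\le4\ln^2N$. The last term is thus at most $24\ln^2N/\delta^2\le16\cdot10.2\,\ln^2N/\delta^3$, which proves Theorem~\ref{thm:main}.
\end{proof}

\section{Remaining proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:scale}}

We show that, on passing to the candidate scale $S$, the potential of action $i$ is multiplied by at most $e^{1/S}(1+w_i)$. The quantity $w_i$ has two terms. The first is the usual linear term, which averages to zero. The second is negative, and on average it pays for the factor $e^{1/S}$.

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Write $s=s_t$, and let $S$ be the maximum in the statement. By~\eqref{eq:compare}, it suffices to show $\Phi_{t+1}(S)\le e$. If $s=0$, every $R_{i,t+1}$ is at most $1$, so $\Phi_{t+1}(S)\le e^{1/S}\le e$. Otherwise, put
\[
a_i=\frac{[R_{i,t}]_+}{\sqrt s},\qquad
r_i=r_{i,t+1},\qquad
\rho_i=1-r_i^2\in[0,1],\qquad
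w_i=\frac{2a_i}{S}\bigl(\sqrt s\,r_i-\rho_i\bigr).
\]
In this notation,~\eqref{eq:alg} reads
\begin{equation}\label{eq:norm}
\frac1N\sum_i e^{a_i^2}=e,
\qquad
p_{i,t+1}=\frac{a_ie^{a_i^2}}{NZ},
\quad\text{where}\quad
Z=\frac1N\sum_i a_ie^{a_i^2}.
\end{equation}

\emph{One action.} Fix $i$ and omit it from the notation. By Cauchy--Schwarz, and then $s+2\le S$ and $\rho^2\le\rho$,
\begin{equation}\label{eq:w}
w^2\ \le\ \frac{4a^2}{S^2}\,(s+2)\left(r^2+\frac{\rho^2}{2}\right)\ \le\ \frac{2a^2(2-\rho)}{S}.
\end{equation}
Since $a^2\le1+\ln N$ by~\eqref{eq:norm}, and $S\ge4(1+\ln N)/\delta^2$, it follows that $|w|\le\delta$. Hence
\[
w-\ln(1+w)=\int_0^w\frac{v\,dv}{1+v}\le\frac{w^2}{2(1-\delta)} .
\]
Combining this with~\eqref{eq:w}, we get
\begin{align*}
S\ln(1+w)
&\ \ge\ 2a\sqrt s\,r-2a\rho-\frac{a^2(2-\rho)}{1-\delta}\\
&\ \ge\ 2a\sqrt s\,r+(a^2-2a)\rho-(S-s)a^2
&&\text{as } \tfrac{2}{1-\delta}\le S-s \text{ and } \tfrac{1}{1-\delta}\ge 1\\
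&\ \ge\ 2a\sqrt s\,r-\rho-(S-s)a^2
&&\text{as } a^2-2a\ge-1\\
&\ =\ (a\sqrt s+r)^2-1-Sa^2 .
\end{align*}
Because $[R_{i,t+1}]_+\le|a_i\sqrt s+r_i|$, dividing by $S$ and exponentiating yields
\begin{equation}\label{eq:key}
\exp\left(\frac{[R_{i,t+1}]_+^2}{S}\right)\ \le\ e^{1/S}\,e^{a_i^2}\,(1+w_i).
\end{equation}

\emph{Averaging.} For $a\ge0$, Cauchy--Schwarz gives
\[
1-e^{-a^2}=\int_0^{a^2}e^{-v}\,dv\le a\left(\int_0^\infty e^{-2v}\,dv\right)^{1/2}=\frac{a}{\sqrt2}.
\]
Thus $a_ie^{a_i^2}\ge\sqrt2\,(e^{a_i^2}-1)$, and so $Z\ge\sqrt2\,(e-1)>2$. By~\eqref{eq:norm} and~\eqref{eq:facts},
\[
\frac1N\sum_i e^{a_i^2}w_i
\ =\ \frac{2Z}{S}\sum_i p_{i,t+1}\bigl(\sqrt s\,r_i-1+r_i^2\bigr)
\ \le\ -\frac{3Z}{2S}
\ \le\ -\frac eS .
\]
Averaging~\eqref{eq:key} over the actions therefore gives
\[
\Phi_{t+1}(S)\ \le\ e^{1/S}\left(1-\frac1S\right)e\ \le\ e. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}\label{sec:free}

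The preceding proof used $S\ge4(1+\ln N)/\delta^2$ only to ensure $|w_i|\le\delta$. For $s_t>0$, it therefore gives $s_{t+1}\le S$ whenever $S\ge s_t+2/(1-\delta)$ and all $|w_i|\le\delta$. We now obtain the latter condition from the trivial bound $R_{i,t}\le t$.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
By Lemma~\ref{lem:regret}, we need only show $s_t\le4t$. Since $R_{i,t}\le t$, we have $s_t\le t^2$, which settles $t\le4$. Let $t\ge4$, assume $s=s_t\le4t$, and put $S=4(t+1)$. If $s=0$, then $s_{t+1}\le1\le S$. Otherwise, define $a_i$, $r_i$ and $w_i$ as above.

If $s\ge4$, then
\[
|w_i|\ \le\ \frac{2[R_{i,t}]_+}{S}\left(|r_i|+\frac{1-r_i^2}{2}\right)\ \le\ \frac{2t}{S}\ \le\ \frac12 .
\]
As $S\ge s+4$, the preceding proof applies with $\delta=1/2$ and gives $s_{t+1}\le S$.

If $0<s<4$, then $[R_{i,t+1}]_+^2\le(2a_i+1)^2\le8a_i^2+2$. By convexity,
\[
\exp\left(\frac{[R_{i,t+1}]_+^2}{10}\right)\le\frac45\,e^{a_i^2}+\frac15\,e .
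\]
Averaging gives $\Phi_{t+1}(10)\le e$, so $s_{t+1}\le10\le S$.
\end{proof}

\end{document}
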